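\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{repmain}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{A short construction of the equilibrium price in a mean-field game price formation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Wu Fung, and Nurbekyan on the existence and regularity of equilibrium prices in a mean-field game with nonconvex costs and square-integrable supply. Sorting the agents by their holdings shows that there is a cheapest way to distribute the supply. We write down the price explicitly in terms of this allocation, and one variation shows that almost every agent is then trading optimally. The proof needs no existence, uniqueness, or stability theory for the individual control problem. It also shows that the minimizing price is unique, and it uses only one derivative of the costs.
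\end{abstract}

\section{Introduction}

We study a market in which a continuum of agents trade one asset during a time interval $[0,T]$, as in~\cite{gomessaude,wwn}. Given a price $\omega\in L^2(0,T)$, an agent whose holdings follow the path $y\in H^1(0,T)$ trades at the rate $\dot y$ and pays
\begin{equation*}
    \A_\omega(y)=\int_0^T\Big[\frac{c_0}{2}\dot y(t)^2+\omega(t)\dot y(t)+V(y(t))\Big]dt+g(y(T)),
\end{equation*}
where $c_0>0$. The least cost available from the initial holding $x\in\R$ is
\begin{equation*}
    \phi_\omega(x)=\inf\big\{\A_\omega(y):\ y\in H^1(0,T),\ y(0)=x\big\},
\end{equation*}
and we call $y$ \textit{optimal for $\omega$} if $\A_\omega(y)=\phi_\omega(y(0))$. Initial holdings are distributed according to a compactly supported probability measure $\rho_0$, and the asset is supplied at the rate $Q\in L^2(0,T)$.

\begin{definition}\label{def:eq}
A price $\omega$ is an \textit{equilibrium price} if there are paths $y_x$, depending measurably on $x$, such that for $\rho_0$-a.e.\ $x$ the path $y_x$ starts at $x$ and is optimal for $\omega$, and
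\begin{equation}\label{eq:clearing}
    \int_\R \dot y_x(t)\,d\rho_0(x)=Q(t)\quad\text{for a.e. }t\in(0,T).
\end{equation}
\end{definition}

Wang, Wu Fung, and Nurbekyan~\cite{wwn} look for such prices by minimizing
\begin{equation*}
    I[\omega]=\int_0^T Q(t)\omega(t)\,dt-\int_\R\phi_\omega(x)\,d\rho_0(x),\qquad \omega\in L^2(0,T).
\end{equation*}
They assume that $V$ and $g$ have bounded first and second derivatives and that $\rho_0$ is absolutely continuous. Their main theorem~\cite[Theorem 3.3]{wwn} states that $I$ has a minimizer, that $\omega^*+c_0Q\in C^1([0,T])$ for every minimizer $\omega^*$, and hence that an equilibrium price with this regularity exists. Throughout this paper we make the weaker assumptions
\begin{equation}\label{eq:hyp}
    V,g\in C^1(\R),\qquad \sup_{\R}\,\big(|V'|+|g'|\big)<\infty,\qquad \rho_0\text{ has no atoms},
\end{equation}
and we prove the following statement, which contains theirs.

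\begin{repmain}
Assume~\eqref{eq:hyp}, and let $Q\in L^2(0,T)$. Then $I$ has exactly one minimizer $\omega^*$. It satisfies $\omega^*+c_0Q\in C^1([0,T])$, and it is an equilibrium price.
\end{repmain}

Our starting point is a planner who must distribute the supply at the least total cost. In Section~\ref{sec:planner} we show that the planner's problem has a solution. In Section~\ref{sec:price} we define $\omega^*$ from that solution by formula~\eqref{eq:price}, in which the regularity is visible. We then show that the agents accept the plan at this price: if a small group could gain by deviating, the planner would gain too, by letting the group deviate and spreading the imbalance evenly over the population. Section~\ref{sec:conclusion} concludes.

\subsection{Related work}

The proof in~\cite{wwn} studies how agents respond to an arbitrary price. It establishes in turn the existence of optimal paths, their uniqueness for a.e.\ initial state, their strong $H^1$ stability, a measurable selection, and the Fr\'echet differentiability and coercivity of $I$. Our proof of Theorem~\ref{thm:main} uses none of these steps, because it handles only one family of paths. For smooth supply, existence goes back to Gomes and Sa\'ude~\cite{gomessaude}, who use Schauder's theorem and vanishing viscosity, and who prove uniqueness in the first-order model for convex $V$ and $g$. Lipschitz bounds on vanishing-viscosity prices for $Q\in C^1$ are given in~\cite{gevorgyangomes}.

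The planner's problem is well known in this context. For finitely many agents, the price is identified with the Lagrange multiplier of its supply constraint in~\cite{alharbi,ggr}, under convexity assumptions. Formula~\eqref{eq:price} is the continuum analogue of the average of adjoint states in~\cite{ggr}. For a continuum of agents, \cite{abgg} poses the planner's problem in terms of the distribution function of the holdings and obtains the price as a multiplier, with smooth supply and convex $V,g$. Convexity makes every stationary path optimal. Without it, optimality needs another argument, which is Proposition~\ref{prp:price}.

Both of our tools are borrowed. Minimizing a one-dimensional action over nondecreasing functions in $L^2(0,1)$, and exploiting their compactness, is a method of Gangbo, Nguyen, and Tudorascu~\cite{gnt,gt}. The principle that an optimal allocation among a nonatomic population is supported by prices, even without convexity, appears in Aumann and Perles~\cite{aumannperles}. We prove the version we need by a Weierstrass needle variation in the label of the agent. The contribution here is to combine these ideas into a proof of the theorem of~\cite{wwn}.

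\subsection{Modeling considerations}

Sorting requires a single asset, which is also the setting of~\cite[Theorem 3.3]{wwn}. The absence of atoms is used only at the very end, to express the strategies as functions of the initial holding. It cannot be dropped there. For example, take $\rho_0=\delta_0$, $c_0=T=1$, $V=0$, $Q=0$, and $g(x)=2\cos x$. Market clearing forces $y\equiv0$, and the first-order condition~\eqref{eq:foc} below then forces $\omega=0$. At this price the path $y(t)=t$ is cheaper, so there is no equilibrium.

\section{Analysis of the planner's problem}\label{sec:planner}

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,T)$, $\|\cdot\|_2$ for the $L^2$ norm of a function on its domain, and $C$ for constants that depend only on the data. Since $V,g$ are Lipschitz and $|y(t)-y(0)|\le\sqrt T\|\dot y\|_2$, the functional $\A_\omega$ is continuous on $H^1(0,T)$ and
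\begin{equation}\label{eq:growth}
    \Big|\A_\omega(y)-\frac{c_0}{2}\|\dot y\|_2^2\Big|\le (C+\|\omega\|_2)\|\dot y\|_2+C(1+|y(0)|).
\end{equation}
Also, $|\A_\omega(y+h)-\A_\omega(y)|\le C|h|$ for $h\in\R$. Thus $\phi_\omega$ is finite and Lipschitz, and $I[\omega]$ is well defined.

Let $F$ be the distribution function of $\rho_0$. We label the agents by $s\in(0,1)$ and give agent $s$ the initial holding $q(s)=\inf\{x:F(x)\ge s\}$. The function $q$ is bounded and nondecreasing, and it carries Lebesgue measure to $\rho_0$. An \textit{allocation} is a family $z=(z_s)_{s\in(0,1)}$ of paths of the form
\begin{equation}\label{eq:allocation}
    z_s(t)=q(s)+\int_0^t\dot z_s(\tau)\,d\tau,\qquad \dot z\in L^2\big((0,1)\times(0,T)\big),\qquad \int_0^1\dot z_s\,ds=Q.
\end{equation}
For instance, $\dot z_s\equiv Q$ defines an allocation. We write $z(t)\in L^2(0,1)$ for the function $s\mapsto z_s(t)$. The planner minimizes
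\begin{equation}\label{eq:E}
    E[z]=\int_0^1\A_0(z_s)\,ds=\frac{c_0}{2}\|\dot z\|_2^2+\int_0^T\!\!\int_0^1V(z_s(t))\,ds\,dt+\int_0^1g(z_s(T))\,ds.
\end{equation}

\begin{lemma}\label{lma:planner}
The functional $E$ attains its minimum over all allocations.
\end{lemma}

\begin{proof}
We apply the direct method after two observations.

\medskip
\noindent\textit{Claim 1. Any allocation can be replaced, at no greater cost, by one for which $z(t)$ is a nondecreasing function of $s$ for every $t$.}

For $u\in L^2(0,1)$, let $u^\sharp$ be the nondecreasing function with the same distribution. The rearrangement inequality $\int uv\le\int u^\sharp v^\sharp$~\cite[Chapter X]{hlp} gives $\|u^\sharp-v^\sharp\|_2\le\|u-v\|_2$. So the curve $w(t)=z(t)^\sharp$ satisfies $w(0)=q$ and
\begin{equation*}
    \|w(t')-w(t)\|_2\le\|z(t')-z(t)\|_2\le\int_t^{t'}\|\dot z(\tau)\|_2\,d\tau,\qquad t<t'.
\end{equation*}
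An absolutely continuous curve in a Hilbert space is differentiable a.e.\ and is the integral of its derivative~\cite[Section 1.1]{ags}. This applies to $w$, and $\|\dot w(t)\|_2\le\|\dot z(t)\|_2$ for a.e.\ $t$. Since $w(t)$ and $z(t)$ have the same distribution, they have the same mean, and the last two terms of~\eqref{eq:E} are unchanged. Hence $w$ is an allocation and $E[w]\le E[z]$.

\medskip
\noindent\textit{Claim 2. If nondecreasing functions $u_n$ converge weakly to $u$ in $L^2(0,1)$, then $u_n\to u$ in $L^1(0,1)$.}

Let $n\to\infty$ and then $h\downarrow0$ in
\begin{equation*}
    \frac1h\int_{s-h}^s u_n\le u_n(s)\le\frac1h\int_s^{s+h}u_n.
\end{equation*}
This gives $u_n(s)\to u(s)$ at every Lebesgue point of $u$. The sequence is bounded in $L^2$, hence uniformly integrable, so it converges in $L^1$.

\medskip
Now take a minimizing sequence $z^n$, sorted as in Claim 1. By~\eqref{eq:growth}, $\dot z^n$ is bounded in $L^2$, so a subsequence converges weakly to some $\dot z$. The constraint in~\eqref{eq:allocation} passes to weak limits, so $\dot z$ defines an allocation $z$. For each $t$ we have $z^n(t)\rightharpoonup z(t)$ in $L^2(0,1)$, with norms bounded uniformly in $n$ and $t$. By Claim 2, $z^n(t)\to z(t)$ in $L^1(0,1)$. As $V$ and $g$ are Lipschitz, the last two terms of~\eqref{eq:E} converge, by dominated convergence in $t$. The first term is weakly lower semicontinuous, so $z$ is a minimizer.
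\end{proof}

\section{Analysis of the price}\label{sec:price}

For a path $y$, set
\begin{equation*}
    P[y](t)=g'(y(T))+\int_t^TV'(y(\tau))\,d\tau,\qquad\text{so that }|P[y]|\le C.
\end{equation*}
Let $X=\{\eta\in H^1(0,T):\eta(0)=0\}$. For $\eta\in X$, differentiation under the integral and Fubini's theorem give
\begin{equation}\label{eq:variation}
    \frac{d}{d\lambda}\Big|_{\lambda=0}\A_\omega(y+\lambda\eta)=\big\langle c_0\dot y+\omega+P[y],\,\dot\eta\big\rangle.
\end{equation}
Since $\dot\eta\in L^2(0,T)$ is arbitrary, it follows that
\begin{equation}\label{eq:foc}
    \omega=-c_0\dot y-P[y]\quad\text{whenever $y$ is optimal for $\omega$.}
\end{equation}
Averaging this relation over the agents suggests how to define the price.

\begin{proposition}\label{prp:price}
Let $z$ be an allocation that minimizes $E$, and define
\begin{equation}\label{eq:price}
    \omega^*=-c_0Q-\int_0^1P[z_s]\,ds.
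\end{equation}
Then $z_s$ is optimal for $\omega^*$ for a.e.\ $s\in(0,1)$.
\end{proposition}

\begin{proof}
Fix $\eta\in X$ and put $f_s(\lambda)=\A_{\omega^*}(z_s+\lambda\eta)$. By~\eqref{eq:variation}, \eqref{eq:price}, and the bound on $P$,
\begin{equation}\label{eq:two_facts}
    \int_0^1f_s'(0)\,ds=0,\qquad\text{and}\qquad |f_s'(\lambda)-f_s'(\mu)|\le K\quad\text{for }|\lambda-\mu|\le1,
\end{equation}
where $K=c_0\|\dot\eta\|_2^2+C\|\dot\eta\|_2$ does not depend on $s$.

Let $B=(\sigma,\sigma+\varepsilon)\subset(0,1)$. The function $\mathbf 1_B-\varepsilon$ has mean zero, so
\begin{equation*}
    w_s=z_s+(\mathbf 1_B(s)-\varepsilon)\,\eta
\end{equation*}
is an allocation. At the price $\omega^*$, both $w$ and $z$ pay the same total $\langle\omega^*,Q\rangle$ for the asset. Therefore
\begin{equation*}
    0\le\frac{E[w]-E[z]}{\varepsilon}
    =\int_0^1\frac{f_s(-\varepsilon)-f_s(0)}{\varepsilon}\,ds+\frac1\varepsilon\int_B\big[f_s(1-\varepsilon)-f_s(-\varepsilon)\big]ds.
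\end{equation*}
Let $\varepsilon\downarrow0$ and use~\eqref{eq:two_facts}. The first integrand tends to $-f_s'(0)$ and stays within $K$ of it, so the first integral tends to $0$. The second integrand differs from $f_s(1)-f_s(0)$ by at most $K\varepsilon$. Hence $f_\sigma(1)-f_\sigma(0)\ge0$ at every Lebesgue point $\sigma$ of the integrable function $s\mapsto f_s(1)-f_s(0)$. In other words,
\begin{equation*}
    \A_{\omega^*}(z_s+\eta)\ge\A_{\omega^*}(z_s)\quad\text{for a.e. }s.
\end{equation*}
Outside a single null set of labels, this holds for all $\eta$ in a countable dense subset of $X$, and so by continuity for all $\eta\in X$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:hyp}, and let $Q\in L^2(0,T)$. Then $I$ has exactly one minimizer $\omega^*$. It satisfies $\omega^*+c_0Q\in C^1([0,T])$, and it is an equilibrium price.
\end{theorem}

\begin{proof}
Take $z$ from Lemma~\ref{lma:planner} and $\omega^*$ from~\eqref{eq:price}. For every $\omega\in L^2(0,T)$, \eqref{eq:allocation} gives
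\begin{equation*}
    I[\omega]+E[z]=\int_0^1\big[\A_\omega(z_s)-\phi_\omega(q(s))\big]ds\ge0,
\end{equation*}
with equality if and only if a.e.\ $z_s$ is optimal for $\omega$. By Proposition~\ref{prp:price}, equality holds at $\omega^*$, so $\omega^*$ minimizes $I$. Any minimizer $\omega$ must also give equality. Then some $z_s$ is optimal for both $\omega$ and $\omega^*$, and~\eqref{eq:foc} yields $\omega=\omega^*$.

Written out, \eqref{eq:price} says that
\begin{equation*}
    \omega^*(t)+c_0Q(t)=-\int_0^1g'(z_s(T))\,ds-\int_t^T\!\!\int_0^1V'(z_s(\tau))\,ds\,d\tau.
\end{equation*}
The inner integral is continuous in $\tau$ by bounded convergence, so $\omega^*+c_0Q\in C^1([0,T])$.

Finally, $F$ is continuous because $\rho_0$ has no atoms, and so $F(q(s))=s$. The paths $y_x=z_{F(x)}$ are thus defined for $\rho_0$-a.e.\ $x$ and satisfy $y_{q(s)}=z_s$. Since $q$ carries Lebesgue measure to $\rho_0$, for $\rho_0$-a.e.\ $x$ the path $y_x$ starts at $x$ and is optimal for $\omega^*$. Moreover, $\int_\R\dot y_x\,d\rho_0(x)=\int_0^1\dot z_s\,ds=Q$.
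\end{proof}

\begin{remark}
Definition~\ref{def:eq} asks for one market-clearing choice of optimal paths. Under the stronger hypotheses of~\cite{wwn}, every choice agrees with ours $\rho_0$-a.e.\ and so satisfies~\eqref{eq:clearing}. For completeness we recall the standard argument, which is that of~\cite[Proposition 2.2]{wwn}. If $\rho_0$ is absolutely continuous, the Lipschitz function $\phi_\omega$ is differentiable at $\rho_0$-a.e.\ $x$. Let $y$ be an optimal path from such an $x$. The function $h\mapsto\A_\omega(y+h)-\phi_\omega(x+h)$ is minimal at $0$, so $P[y](0)=\phi_\omega'(x)$, and~\eqref{eq:foc} becomes
\begin{equation*}
    c_0\dot y(t)=-\omega(t)-\phi_\omega'(x)+\int_0^tV'(y(\tau))\,d\tau,\qquad y(0)=x.
\end{equation*}
When $V''$ is bounded, Gr\"onwall's inequality allows at most one solution.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The existence, uniqueness, and regularity of the minimizing price all follow from one cheapest allocation, and the proof also gives $\min I=-\min E$. It does not give the Fr\'echet differentiability of $I$, which is a separate result of~\cite{wwn} that the theorem does not need. Proposition~\ref{prp:price} makes no use of the order of the real line. An extension of this approach to several assets would therefore need substitutes only for the sorting in Lemma~\ref{lma:planner} and for the labeling by $q$.

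\end{document}
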